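# SHORT EDITS SUFFICE: A SHARP TRANSFER LAW FOR SCORE ALIGNMENT UNDER CHANGING GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model trained on small edits of its instructions will later meet combinations of edits that it has never seen. We determine what such training guarantees when the edits reassign $m$ output names to $m$ classes. We consider smooth softmax transformers of any width and context length, with bounded depth, head count and norms. Suppose their scores are aligned to within $\varepsilon$ on all compositions of at most $r$ swaps. Up to constant factors, the worst alignment error after $k>r$ swaps is then

$$\exp\Big(-\Theta\Big(\min\Big\{r,\ \frac{\log(1/\varepsilon)}{\log(ek/r)}\Big\}\Big)\Big).$$

It follows that $m^{\Theta(\min\{m,\log(1/\eta)\})}$ guidance views are necessary and sufficient to guarantee error $\eta$ on all $m!$ assignments, and that short compositions attain this rate. If only the correct answers are checked, or if ReLU is allowed, a guarantee needs at least $\lceil m/2\rceil!$ views, however they are chosen. For one attention layer we prove more. Exact alignment on boundedly many swaps forces exact alignment on every assignment, with no restriction on the weights. This fails with two layers.

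## 1 INTRODUCTION

A deployed classifier often reads its routing rules from the prompt, and these rules keep changing after training. SIGMA (Anonymous, 2027) prepares a model for this by swapping the outputs assigned to two classes. It supervises both answers and penalizes any difference between the two score vectors once the swap is undone. In experiments this improves accuracy on compositions of up to eight swaps.

The obstacle to a guarantee is that *training sees only a small neighborhood of one guidance document*. SIGMA's composition bound adds up the errors along a sequence of edits, but every step after the first leaves the training support. That paper leaves these errors uncontrolled, and closes by asking which edits best promote transfer under a fixed budget. Santos-Escriche et al. (2026) likewise list as open which architectures can learn which symmetries from finite augmentation.

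Most guarantees for unseen combinations assume a compositional form, such as additivity. A deep transformer has no such form, since every rule can interact with every other.

We ask: *When does alignment on short edits force a transformer to follow every composition of them, and how many views does this take?* Our contributions are as follows.

- **A sharp transfer law.** We give matching upper and lower bounds on the error after $k$ swaps, given the error after $r$ swaps. They hold at every fixed depth, uniformly in width, context length and number of classes (Theorem 5.1).
- **Optimal view budgets.** At a fixed margin, score alignment needs polynomially many views and answer supervision needs factorially many (Theorem 5.2). Labels enter the resulting risk bound only through the original guidance (Corollary 5.3).
- **Exact transfer for arbitrary weights.** For one attention layer followed by a standard smooth network, a number of swaps that depends only on the architecture determines all the others (Theorem 5.4). The proof is an Alon–Füredi theorem for analytic functions definable in an o-minimal structure.

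## 2 RELATED WORK

**Consistency and augmentation.** Elesedy & Zaidi (2021) quantify the benefit of equivariance in linear models. Yang et al. (2023) show that consistency regularization can use fewer samples than augmentation, and Shao et al. (2022) characterize PAC learning under invariances. Tahmasebi & Weber (2025) count the group elements needed to enforce symmetry by averaging. Our predictor is not averaged, and our guarantee covers every group element outside the training support.

**Extrapolation to unseen combinations.** Guarantees are known for additive models (Dong & Ma, 2023; Kekić et al., 2025), for additive latent shifts (von Kügelgen et al., 2025), and for simplified sequence models under support conditions (Ahuja & Mansouri, 2024). Šola et al. (2026) study extrapolation from single covariates to their combinations. Izzo et al. (2025) bound length generalization for one- and two-layer transformers, assuming agreement on all shorter strings. We assume agreement only near one prompt. To our knowledge, no matching bounds for this problem were known for deep transformers.

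**Analytic and geometric tools.** Hahn (2020) bounds the influence of one token on a soft-attention transformer. Lemma B.2 controls interactions of every order, in the spirit of the power-series bounds of Zhang et al. (2016) for feedforward networks. The passage to one complex variable follows the interpolation method of Barvinok (2016). The continuation step is classical; see Demanet & Townsend (2019). Cubes of disjoint transpositions appear in Dafni et al. (2021).

Alon & Füredi (1993) show that a polynomial vanishing at all but one vertex of the $n$-cube has degree at least $n$. Fox et al. (2023) study sumsets in definable sets containing no line segment. Grebennikov & Kwan (2025) treat algebraic varieties using disjoint bases, a device that we borrow. Lemma B.6 needs neither algebraicity nor the absence of segments.

## 3 PRELIMINARY STUDY

Two examples show what a theorem has to exclude.

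**Diagnostic.** Identify classes and outputs with $[m]$ through the original guidance, so that a binding is a permutation $\pi$. Let $f(z)$ be the evidence for class $z$, with a unique maximum at the true class $z_x$. A *forward reader* gives output $c$ the score $f(\pi^{-1}(c))$ and is always correct. A *backward reader* reads each rule in the wrong direction and gives the score $f(\pi(c))$. A *drifting reader* reads forward, but adds to one fixed output a bonus proportional to the fraction of classes that $\pi$ moves.

**Findings.** A swap is its own inverse. The forward and backward readers therefore have identical scores on every view used by SIGMA, and no loss on these views separates them. Yet the backward reader is correct only when $\pi^2(z_x)=z_x$, which has probability $2/m$ for uniform $\pi\in S_m$.

Short random tests can miss this failure. It requires one swap that contains $z_x$ and another that overlaps the first. After $k$ uniform swaps, it has probability at most $8k^2/m^2$.

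Now give the drifting reader a maximal bonus of twice its margin. It answers correctly after any $r<m/4$ swaps, and incorrectly on almost every binding. Its scores reveal the problem long before its answers do.

**Implication.** Training must compose swaps, and it must constrain scores. We show that these two requirements are enough.

## 4 METHOD

### 4.1 Guidance Views and Score Alignment

**Task and interface.** The classes $[m]$, $m\ge2$, are partitioned into sibling groups. Let $G$ be the group generated by swaps of siblings. A *view* is the guidance document for a binding $\pi\in G$, and the correct output for input $x$ is $\pi(z_x)$. Let $|\pi|$ be the least number of sibling swaps with product $\pi$, and put $G_r=\{\pi:|\pi|\le r\}$. Then $|G_r|\le m^{2r}$ and $G_{m-1}=G$.

Upper bounds hold for every partition. Lower bounds are stated for $G=S_m$, and can be applied inside any one sibling group.

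**Alignment error.** Let $s_c(\pi)$ be the score of output $c$, suppressing $x$. Following SIGMA, define

$$u_c=s_c-\frac1m\sum_{c'}s_{c'},\qquad \delta_z(\pi)=u_{\pi(z)}(\pi)-u_z(\mathrm{id}),\qquad \Delta(\pi)=\max_z|\delta_z(\pi)|. \tag{1}$$

The base margin is $\gamma(x)=s_{z_x}(\mathrm{id})-\max_{c\ne z_x}s_c(\mathrm{id})$. If $\Delta(\pi)<\gamma(x)/2$, the correct output is the unique top choice under $\pi$. For a law $\nu$ on $G$, the population alignment loss is

$$\mathcal A(\nu)=\mathbb E_x\,\mathbb E_{\pi\sim\nu}\ \frac1m\sum_z\delta_z(\pi)^2. \tag{2}$$

**Composed edits.** SIGMA draws one swap by choosing a sibling group of size at least two and then a pair in it, both uniformly. Our law $\nu_r$ draws $j$ uniformly from $\{1,\dots,r\}$ and composes $j$ independent swaps of this kind.

### 4.2 Smooth Transformers

Fix an integer $B\ge2$. A smooth map $\varphi$ between Euclidean spaces is *$B$-regular* if

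$$\|D^j\varphi(y)\|\le j!\,(B+\|y\|)^{B(j+1)}\qquad\text{for all }y\text{ and all }j\ge0, \tag{3}$$

where derivatives carry the multilinear operator norm.

A *smooth transformer of level $B$* has at most $B$ layers and at most $B$ heads per layer. Its width and number of positions are arbitrary. Position $i$ has a fixed class $z_i$ and output $c_i$, and sees the local information $\omega_i=(\pi(z_i),\pi^{-1}(c_i))$. Its initial state $h_i$ is any function of $\omega_i$ with norm at most $B$. A head computes

$$o_i=\frac{\sum_j p_{ij}(\omega_i)\,e^{q_{ij}(h_i,h_j)}\,v_{ij}(h_i,h_j)}{\sum_j p_{ij}(\omega_i)\,e^{q_{ij}(h_i,h_j)}}, \tag{4}$$

where the *prior* $p_{i\cdot}(\omega_i)$ is an arbitrary probability vector. The layer replaces $h_i$ by $\varphi_i(h_i,o_i^1,o_i^2,\dots)$. Up to a constant shared by all outputs, each score $s_c$ is a fixed convex combination of readouts $\psi_{ci}(h_i)$ of the final states. All the maps $q,v,\varphi,\psi$ are $B$-regular. Every component may depend on $x$ in any way.

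**What the class contains.** It contains transformers with SiLU, GELU or SwiGLU blocks, regularized normalization, rotary encodings and teacher-forced log-probability scores, under norm bounds (Appendix A.1). Output names are padded to a common length.

The priors encode any mask or positional bias. They also allow arbitrarily sharp attention determined by the input and the class descriptions, and exact matching of output names. The forward reader is therefore in the class with a margin that does not shrink with $m$. So are the other two readers of Section 3.

## 5 MAIN RESULTS

The constants $C_0\ge1$ and $c_0\in(0,1]$ below depend only on $B$. The constant $B_0$ is absolute. Proofs are in Appendix B.

### 5.1 The Transfer Law

**Theorem 5.1 (Sharp transfer from short edits).** *Let $1\le r<k$ be integers, let $\varepsilon\in[0,1]$, and put*

$$d=\min\Big\{r,\ \frac{\log(1/\varepsilon)}{\log(ek/r)}\Big\}.$$

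*(a) For every smooth transformer of level $B$ and every input, if $\Delta\le\varepsilon$ on $G_r$, then $\Delta\le C_0e^{-c_0d}$ on $G_k$.*

*(b) Let $G=S_m$ with $m>k$. Some two-layer attention-only transformer of level $B_0$ has $\Delta\le\varepsilon$ on $G_r$, and $\Delta\ge\frac12e^{-5(d+1)}$ at a point of $G_k$.*

The two terms in $d$ are separate obstructions. Even perfect alignment on $r$ swaps can leave an error $e^{-\Theta(r)}$. Reaching that floor takes a training precision of $(r/ek)^{\Theta(r)}$.

### 5.2 Optimal View Budgets

Let $N_B(m,\eta)$ be the least size of a set $V\subseteq S_m$, containing the identity, such that every smooth transformer of level $B$ with $\Delta=0$ on $V$ has $\Delta\le\eta$ on $S_m$.

**Theorem 5.2 (Polynomial versus factorial budgets).**

*(a) For $B\ge B_0$ and $0<\eta\le e^{-6}$,*

$$\log N_B(m,\eta)=\Theta_B\big(\min\{m,\log(1/\eta)\}\,\log m\big).$$

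*The set $G_r$ with $r=\lceil c_0^{-1}\log(C_0/\eta)\rceil$ attains this rate.*

*(b) Let $V\ni\mathrm{id}$ be any set of fewer than $\lceil m/2\rceil!$ views. Some one-layer smooth transformer of level $B_0$ is correct with margin at least $1$ on every input and every view in $V$, and is wrong on every input under one other view.*

*(c) If one ReLU unit is allowed, the model in (b) can also have $\Delta=0$ on $V$.*

*(d) If the readout weight is unbounded, then for any $\pi^\star\ne\mathrm{id}$, some two-layer attention-only transformer has $\Delta(\pi^\star)\ge1$ and $\Delta=0$ at every other binding.*

No choice of edits improves on short compositions by more than a constant factor in the exponent. This answers the edit-selection question for worst-case transfer.

On each view in $V$, the cross-entropy of the model in (b) is at most that of the forward reader with one-hot evidence. More labeled inputs cannot expose it, since it is correct on all of them.

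### 5.3 Label Efficiency

**Corollary 5.3 (Risk on unseen inputs and unseen guidance).** *Fix any input distribution and any smooth transformer of level $B$.*

*(a) If $r\ge1$ and $2C_0e^{-c_0r}<\gamma$, then*

$$\Pr_x[\text{the answer is wrong under some }\pi\in G]\ \le\ \Pr_x[\gamma(x)<\gamma]+m^{10r}\mathcal A(\nu_r). \tag{5}$$

*(b) Let $\mu$ be any law on $G$ and let $\tau\in(0,1]$. Define $\mu_\tau$ by drawing $\pi\sim\mu$ and $t$ uniform on $[0,\tau]$, and keeping each swap in the factorization of Lemma B.1 independently with probability $t$. Then*

$$\mathcal A(\mu)\le C_1\,\mathcal A(\mu_\tau)^{\,c_1/\log(4/\tau)}, \tag{6}$$

*where $C_1,c_1>0$ depend only on $B$.*

In (5), the guidance may be chosen adversarially for each input. The first term is an ordinary margin risk under the original guidance, and the second uses no labels. Covering all bindings therefore adds no annotation requirement to the bound. When average performance is enough, (6) removes the dependence on $m$: it suffices to align on a small random fraction of the swaps in each anticipated update.

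### 5.4 Exact Transfer without Norm Bounds

A *single-read model* has scores

$$s_c(\pi)=\Phi\Big(\theta_c,\ \sum_z v_c(z,\pi(z))\Big). \tag{7}$$

The parameters $\theta_c$ have a fixed finite dimension. They and the vectors $v_c(z,c')\in\mathbb R^w$ are arbitrary and may depend on $x$. We require only that the sums lie in a fixed open convex set $\Omega$. The readout $\Phi$ is *tame* if it is definable in an o-minimal expansion of the real field and each $\Phi(\theta,\cdot)$ is real analytic on $\Omega$.

One multi-head attention layer has this form, with the sum collecting the numerator and denominator of each head. It may be followed by a network of any fixed size built from the smooth components of Section 4.2 (Appendix A.2). Each rule may first pass through an arbitrary encoder that also sees the input and the candidate.

**Theorem 5.4 (A finite edit radius).** *For every tame $\Phi$ there is an integer $r(\Phi)$ with the following property. For every $m$, every sibling partition and every model (7), if $\Delta=0$ on $G_{r(\Phi)}$, then $\Delta=0$ on $G$. For $H$ softmax heads with an affine readout, the least such radius lies between $H$ and $4H+4$.*

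Parts (b), (c) and (d) of Theorem 5.2 show that this fails if scores are replaced by answers, if ReLU is allowed, or if a second attention layer is added.

## 6 CONCLUSION

For smooth transformers, score alignment on short compositions controls all compositions, at the rate given by Theorem 5.1. Correct answers alone give no comparable guarantee.

These are worst-case statements about models that fit the training constraints, and they do not describe which model an optimizer finds. The rates are sharp for fixed $B$. The constants are too large to certify a current language model, and some exponential dependence on $B$ is unavoidable in this class (Appendix B.4). It remains open which measurable properties of trained models give small constants, and how large $r(\Phi)$ must be for common nonlinear readouts.

## A TECHNICAL DETAILS

### A.1 Standard Components Are Regular

Suppose that around each real $y$, the map $\varphi$ extends holomorphically to a complex ball of radius $a$, with norm at most $M$. Suppose also that $M$ and $1/a$ are bounded by a polynomial in $\|y\|$. Cauchy's formula in $j$ directions, each with radius $a/j$, gives

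$$\|D^j\varphi(y)\|\le M(j/a)^j\le M\,j!\,(e/a)^j.$$

Thus (3) holds, with $B$ depending only on that polynomial. The hypothesis is preserved by sums and tuples. It is also preserved by composition, because the inner map is $2M/a$-Lipschitz on the ball of radius $a/2$.

The following maps satisfy the hypothesis, with constants that do not depend on the dimension.

- **Affine and bilinear maps** with bounded operator norms and biases. These include rotary attention logits and coordinatewise gating.
- **Coordinatewise SiLU, GELU and tanh.** Each is holomorphic on $|\operatorname{Im}\zeta|\le1$, where it satisfies $|\sigma(\zeta)|\le C|\zeta|$.
- **Normalization** $y\mapsto y/\sqrt{\kappa+y^\top y}$ with fixed $\kappa>0$. The radicand has real part at least $\kappa/2$ when $\|\operatorname{Im}y\|^2\le\kappa/2$. Any gain, including a factor of the square root of the width, counts toward the norm of the next matrix.
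- **Log-probabilities.** Apart from the shared constant $-\log n_{\rm voc}$, the log-probability of token $t$ is $\langle U_t,y\rangle-\log\big(n_{\rm voc}^{-1}\sum_{t'}e^{\langle U_{t'},y\rangle}\big)$. If all $\|U_{t'}\|\le K$ and $\|\operatorname{Im}y\|\le1/K$, every summand has argument in $[-1,1]$. The logarithm is then holomorphic, with modulus at most $K\|y\|+2$.

### A.2 Facts from O-minimal Geometry

We use the following facts about an o-minimal expansion of the real field (van den Dries, 1998, Chapters 3, 4 and 7).

1. Finitely many definable sets admit a common finite decomposition into definable $C^1$ cells, which are connected $C^1$ submanifolds. The nonempty fibers of a cell over its initial coordinates are again $C^1$ cells.
2. The dimension of a definable set is the largest dimension of its cells. A definable subset of $\mathbb R^w$ has empty interior exactly when its dimension is less than $w$.
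3. The finite members of a definable family have bounded cardinality.

The real field with exponentiation is o-minimal (Wilkie, 1996). So is its Pfaffian closure, which defines the Gaussian distribution function (Speissegger, 1999). A fixed network built from the components in Appendix A.1 is therefore definable jointly in its weights and input. It is analytic in the attention numerators and denominators on the convex set where the denominators are positive. Hence it is tame.

## B THEORETICAL ANALYSIS AND PROOFS

**Proof roadmap.** We join the identity to a target binding by a Boolean cube on which each position sees at most six bits. Interactions among the bits then decay at a rate independent of the size of the cube. Switching each bit on with probability $t$ gives a polynomial that is bounded near $[0,1]$ and small near $0$, and hence small at $1$. A partial-fraction construction gives the lower bounds. The exact theorem uses a separate argument about parallel tangent hyperplanes.

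### B.1 A Cube through Any Binding

**Lemma B.1 (Two rounds of disjoint swaps).** *Let $|\pi|=k$. Then $\pi=\alpha\beta$, where each factor is a product of disjoint sibling swaps. There are $k$ swaps in total, and $\beta$ has at least $k/2$ of them.*

*For $\xi\in\{0,1\}^k$, let $\pi_\xi=\alpha_\xi\beta_\xi$ keep only the swaps selected by $\xi$. Then $|\pi_\xi|\le\sum_i\xi_i$. Each value $\pi_\xi(z)$ or $\pi_\xi^{-1}(c)$ depends on at most three coordinates of $\xi$.*

*Proof.* We use the classical factorization into two reflections. Write a cycle of length $\ell$ as $i\mapsto i+1$ on $\mathbb Z/\ell$, and put $\beta(i)=-1-i$ and $\alpha(i)=-i$. These have $\lfloor\ell/2\rfloor$ and $\lfloor(\ell-1)/2\rfloor$ swaps respectively, all inside one sibling group. Over all cycles we use $m-\operatorname{cyc}(\pi)$ swaps, where $\operatorname{cyc}$ counts cycles including fixed points. A swap changes the number of cycles by one, so no shorter product exists:

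$$|\pi|=m-\operatorname{cyc}(\pi). \tag{B.1}$$

The value $\beta_\xi(z)$ depends on at most one bit and takes at most two values. Each of these lies in at most one swap of $\alpha$. The same argument applies to $\pi_\xi^{-1}=\beta_\xi\alpha_\xi$. □

### B.2 Decay of Interactions

For a smooth vector-valued map $f$ on $[0,1]^k$, write $\partial_S=\prod_{i\in S}\partial_i$ and

$$[f]_\rho=\sum_{\varnothing\ne S\subseteq[k]}\rho^{|S|}\sup_{[0,1]^k}\|\partial_Sf\|.$$

Call $f$ *$(M,\rho)$-controlled* if $\sup\|f\|\le M$ and $[f]_\rho\le1$. We always take $0<\rho\le1$.

**Lemma B.2 (Uniform control).** *There are $M$ and $\rho$, depending only on $B$, with the following property. For every smooth transformer of level $B$, every cube of Lemma B.1 and every $z$, the function $\xi\mapsto\delta_z(\pi_\xi)$ has an $(M,\rho)$-controlled extension to $[0,1]^k$. So does $\xi\mapsto m^{-1}\sum_z\delta_z(\pi_\xi)^2$.*

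*Proof.* The quantity $[\cdot]_\rho$ is a seminorm, and $[f]_{\lambda\rho}\le\lambda[f]_\rho$ for $0<\lambda\le1$. We record four closure rules.

*Averages.* A fixed convex combination of any number of $(M,\rho)$-controlled maps is $(M,\rho)$-controlled.

*Tuples.* A tuple of $\ell$ such maps is $(\ell M,\rho/\ell)$-controlled.

*Compositions.* Let $f$ be $(M,\rho)$-controlled. Let $\varphi$ be smooth near the range of $f$, with $\|D^j\varphi\|\le j!K^{j+1}$ on that range for all $j\ge0$, where $K\ge1$. The chain rule gives

$$\partial_S(\varphi\circ f)=\sum_{\{S_1,\dots,S_j\}}D^j\varphi(f)[\partial_{S_1}f,\dots,\partial_{S_j}f],$$

summed over the partitions of $S$ into nonempty blocks. Put $\rho'=\rho/(2K^2)$. Each unordered family of $j$ disjoint nonempty sets occurs $j!$ times in the expansion of $[f]_{\rho'}^{\,j}$. Hence

$$[\varphi\circ f]_{\rho'}\le\sum_{j\ge1}K^{j+1}[f]_{\rho'}^{\,j}\le\sum_{j\ge1}\frac{K^{j+1}}{(2K^2)^j}\le1.$$

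So $\varphi\circ f$ is $(K,\rho')$-controlled. On bounded ranges this rule applies to $B$-regular maps, to the scalar exponential, and to sums and scalar–vector products. It also applies to the reciprocal of a scalar bounded below by a positive constant. In each case $K$ does not depend on the dimension.

*Selections.* Let $J\subseteq[k]$ with $|J|\le6$, and let $f_b$ be controlled for each $b\in\{0,1\}^J$. Put

$$f(\xi)=\sum_b f_b(\xi)\prod_{i\in J}\xi_i^{b_i}(1-\xi_i)^{1-b_i}.$$

At a vertex $\xi$, this equals $f_{\xi_J}(\xi)$. Each coordinate $\xi_i$ is $(1,1)$-controlled, and $f$ is built with boundedly many sums and products. So $f$ is controlled.

We now follow the computation. By Lemma B.1, $\omega_i$ depends on at most six bits, so each initial state is a selection among bounded constants. Suppose all states entering a layer are controlled with common constants.

Fix a head, a position $i$, and a setting of the bits that determine $\omega_i$. The prior in (4) is now a fixed probability vector. The maps $e^{q_{ij}}$ and $e^{q_{ij}}v_{ij}$ are controlled uniformly in $j$. By the averaging rule, so are the numerator and the denominator. The denominator is at least $\exp(-\max_j\sup|q_{ij}|)$ on the whole cube, so the quotient is controlled. A selection restores the dependence of the prior on $\omega_i$. A tuple and a composition then give the next state.

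The readouts are compositions. After the shared constant is dropped, the scores and their mean are averages, so every $u_c$ is controlled. One more selection gives $u_{\pi_\xi(z)}(\pi_\xi)$, and subtracting its value at $\xi=0$ gives $\delta_z$. Squaring and averaging over $z$ gives the last function.

The constants have changed a number of times bounded in terms of $B$. No change depends on $k$, $m$, the width or the number of positions. □

### B.3 Proof of the Upper Bounds

**Lemma B.3 (Thinning).** *Let $f$ be scalar and $(M,\rho)$-controlled. Let $g(t)=\mathbb Ef(\xi)$, where the $\xi_i$ are independent Bernoulli$(t)$ variables. The polynomial $g$ satisfies $|g|\le M+1$ at every complex point within distance $\rho$ of $[0,1]$.*

*Proof.* Let $\bar f$ be the multilinear polynomial that agrees with $f$ at the vertices. Then $g(t)=\bar f(t\mathbf 1)$, and

$$g(t+\zeta)=\sum_{S\subseteq[k]}\zeta^{|S|}\,\partial_S\bar f(t\mathbf 1).$$

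For $t\in[0,1]$, the coefficient $\partial_S\bar f(t\mathbf1)$ is an average of mixed differences of $f$ in the coordinates $S$. Each difference is the integral of $\partial_Sf$ over a unit face. For $|\zeta|\le\rho$, the sum is therefore at most $M+[f]_\rho$ in modulus. □

**Lemma B.4 (Continuation from a short interval).** *Let $g$ be a polynomial with $|g|\le1$ within distance $\rho$ of $[0,1]$. Suppose $|g|\le a\le1$ on $[0,\tau]$, where $0<\tau\le\rho/2$. Then*

$$|g(1)|\le a^{\,c_\rho/\log(2\rho/\tau)},\qquad c_\rho=(2/3)^{\lceil8/\rho\rceil}\log2.$$

*Proof.* The map $J(\zeta)=\frac\tau2+\frac\tau4(\zeta+\zeta^{-1})$ sends the unit circle onto $[0,\tau]$. It sends the annulus $1\le|\zeta|\le2\rho/\tau$ into the disc of radius $\rho$ about $\tau/2$. By Hadamard's three-circles theorem,

$$|g\circ J|\le a^\vartheta\quad\text{on }|\zeta|=\rho/\tau,\qquad \vartheta=\frac{\log2}{\log(2\rho/\tau)}.$$

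The image of this circle is an ellipse centered at $\tau/2$, with semiminor axis $\frac\rho4(1-\tau^2/\rho^2)\ge\rho/8$. The maximum principle gives $|g|\le a^\vartheta$ on the disc of radius $\rho/8$ about $\tau/2$.

Now suppose $|g|\le b\le1$ on the disc of radius $\rho/8$ about some $t\in[0,1]$. The three-circles theorem with radii $\rho/8$, $\rho/4$ and $\rho$ gives $|g|\le b^{2/3}$ on the concentric disc of radius $\rho/4$. We may therefore move the center by up to $\rho/8$, at the cost of a factor $2/3$ in the exponent. At most $\lceil8/\rho\rceil$ moves reach $1$. □

*Proof of Theorem 5.1(a).* Fix $\pi\in G_k$ and a class $z$. Apply Lemmas B.2 and B.3 to $\delta_z(\pi_\xi)$, so that $g(1)=\delta_z(\pi)$. Put $\Lambda=\log(ek/r)\ge1$ and $\tau=\frac\rho2e^{-2\Lambda}$.

For $t\le\tau$, the probability of keeping more than $r$ swaps is at most $\binom kr\tau^r\le(e^\Lambda\tau)^r\le e^{-\Lambda r}$. If at most $r$ are kept, then $\pi_\xi\in G_r$. Hence on $[0,\tau]$,

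$$|g|\le\varepsilon+Me^{-\Lambda r}\le(M+1)e^{-\Lambda d}.$$

We have $\log(2\rho/\tau)=2\Lambda+\log4\le4\Lambda$. Lemma B.4 applied to $g/(M+1)$ gives $|\delta_z(\pi)|\le(M+1)e^{-c_\rho d/4}$. Take $C_0=M+1$ and $c_0=c_\rho/4$. □

*Proof of Corollary 5.3.* (a) Each sibling swap is drawn with probability at least $m^{-3}$. Every nonidentity element of $G_r$ therefore has $\nu_r$-mass at least $m^{-3r}/r\ge m^{-4r}$. Since $\Delta(\mathrm{id})=0$,

$$\mathbb E_x\max_{G_r}\Delta^2\le m^{4r+1}\mathcal A(\nu_r).$$

Put $\varepsilon=(em)^{-r}$. By Markov's inequality and $e^2\le m^3$, we have $\max_{G_r}\Delta\le\varepsilon$ outside a set of inputs of probability at most $m^{10r}\mathcal A(\nu_r)$. For the remaining inputs, apply Theorem 5.1(a) with $k=\max\{m,r+1\}$. Then $d=r$, so $\Delta<\gamma/2$ on all of $G$. Every answer is correct whenever also $\gamma(x)\ge\gamma$.

(b) Apply Lemma B.3 to $m^{-1}\sum_z\delta_z^2$, and average over $x$ and $\pi\sim\mu$. This gives a polynomial $g$ that is nonnegative on $[0,1]$ and bounded by $C_0$ within distance $\rho$ of it. Moreover $g(1)=\mathcal A(\mu)$, and the mean of $g$ on $[0,\tau]$ is $\mathcal A(\mu_\tau)$.

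Let $a=\max_{[0,\tau]}g/C_0$. By Cauchy's estimate, $g$ is $C_0/\rho$-Lipschitz on $[0,1]$. So $g\ge C_0a/2$ on a subinterval of $[0,\tau]$ of length at least $\min\{\tau,a\rho/2\}\ge\tau a\rho/2$. It follows that $a^2\le4\mathcal A(\mu_\tau)/\rho$. Lemma B.4 on $[0,\rho\tau/2]$ gives $g(1)\le C_0a^{c_\rho/\log(4/\tau)}$, which proves (6). □

### B.4 Matching Lower Bounds

Fix $\pi^\star\in S_m$ and a set $I$ of $k$ classes. Define the match count and the match fraction by

$$S(\pi)=|\{z\in I:\pi(z)=\pi^\star(z)\}|,\qquad y(\pi)=S(\pi)/k.$$

For an integer $1\le D\le k$, let $t_j=1+j/D$ and

$$R(y)=(6e)^{-D}\,\frac{\prod_{i=0}^{D-1}(y-i/k)}{\prod_{j=1}^D(y+t_j)}. \tag{B.2}$$

**Lemma B.5 (An interaction hidden below order $D$).**

*(i) $R(y(\pi))=0$ when $S(\pi)<D$. For all $\pi$, $0\le R(y(\pi))\le(y(\pi)/e)^D$. Also $R(1)\ge e^{-5D}$.*

*(ii) $R(y)=\sum_{j=1}^Da_j\,y/(y+t_j)$, with $\sum_j|a_j|\le1$.*

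*(iii) A two-layer attention-only transformer of level $B_0$ computes*

$$s_c(\pi)=\mathbf 1[c=\pi(z_x)]+R(y(\pi))\,\mathbf 1[c=1].$$

*If $S(\mathrm{id})<D$, its alignment error is $\Delta(\pi)=(1-1/m)R(y(\pi))$.*

*Proof.* (i) If $S<D$, a numerator factor vanishes. Otherwise every numerator factor lies in $[0,y]$, and every denominator factor lies in $[1,3]$. Finally, $\prod_{i<D}(1-i/k)\ge D!/D^D\ge e^{-D}$, so $R(1)\ge(18e^2)^{-D}\ge e^{-5D}$.

(ii) Expand $R(y)/y$ in partial fractions. Since $t_j+i/k\le3$, the residues satisfy

$$\sum_j|a_j|\le(6e)^{-D}\sum_{j=1}^D\frac{3^{D-1}D^{D-1}}{(j-1)!\,(D-j)!}=(6e)^{-D}\,6^{D-1}\frac{D^D}{D!}\le1.$$

(iii) Use, in this order, one blank position, one position per rule, $D$ helper positions and one position per output. States have three coordinates. Initially, the rule position of each $z\in I$ has first coordinate $b_z=\mathbf1[\pi(z)=\pi^\star(z)]$. The position of output $c$ has third coordinate $\mathbf 1[\pi^{-1}(c)=z_x]$. All other coordinates are zero. Unless stated otherwise, a position attends only to the blank, whose state stays zero.

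In the first layer, the prior of helper $j$ is proportional to weights $1/k$ on each rule in $I$ and $t_j-1$ on the blank. A key with first coordinate $b$ has logit $b\log2$ and value $b/2$. The head returns

$$\frac{y}{(1+y)+(t_j-1)}=\frac y{y+t_j},$$

which is written to the second coordinate.

The second layer has two heads with zero logits, and both read the second coordinate. At the position of output $1$, their priors give helper $j$ the masses $\max\{a_j,0\}$ and $\max\{-a_j,0\}$ respectively. The remaining mass goes to the blank. The difference of the two heads is $R(y)$, and it is added to the third coordinate, which is the score.

All the maps are linear with absolutely bounded norm. The formula for $\Delta$ follows from (1). □

*Proof of Theorem 5.1(b).* Take $\pi^\star=(1\ 2\ \cdots\ k{+}1)$ and $I=[k]$, so that $|\pi^\star|=k$. For any $\pi$, the matched arcs $z\to z+1$ form a forest on $[m]$ with $m-S(\pi)$ components. Each component lies inside one cycle of $\pi$. By (B.1),

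$$S(\pi)\le|\pi|. \tag{B.3}$$

Use Lemma B.5 with $D=\lfloor d\rfloor+1\le k$. If $d=r$, then $\Delta=0$ on $G_r$. Otherwise $D>\log(1/\varepsilon)/\log(ek/r)$, and $\Delta\le(r/ek)^D\le\varepsilon$ on $G_r$. In both cases $\Delta(\pi^\star)\ge\frac12e^{-5D}\ge\frac12e^{-5(d+1)}$. □

*Proof of Theorem 5.2.* (a) The upper bound follows from Theorem 5.1(a) with $\varepsilon=0$, together with $|G_r|\le\min\{m^{2r},m!\}$.

For the lower bound, let $D=\min\{m,\lfloor\frac16\log(1/\eta)\rfloor\}\ge1$. Suppose $|V|<m(m-1)\cdots(m-D+1)$. Then some $\pi^\star$ has a restriction to $[D]$ shared by no member of $V$. Lemma B.5 with $I=[D]$ gives $\Delta=0$ on $V$, while $\Delta(\pi^\star)\ge\frac12e^{-5D}>e^{-6D}\ge\eta$. Therefore

$$N_B(m,\eta)\ge m(m-1)\cdots(m-D+1)\ge(m!)^{D/m}\ge m^{D/2}.$$

(b) Put $h=\lceil m/2\rceil$. A uniform permutation agrees with a given one in at least $h$ places with probability at most $\binom mh(m-h)!/m!=1/h!$. By a union bound, some $\pi^\star$ has $y<1/2$ throughout $V$, where now $I=[m]$. For each input, choose $c_x\ne\pi^\star(z_x)$ and set

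$$s_c(\pi)=3\cdot\mathbf 1[c=\pi(z_x)]+4y(\pi)\,\mathbf 1[c=c_x].$$

One head with uniform attention over the rule positions computes $y$. The margin is at least $1$ on $V$. Under $\pi^\star$, the wrong output $c_x$ wins.

(c) With the same $\pi^\star$ and $c_x$, set

$$s_c(\pi)=\mathbf1[c=\pi(z_x)]+4\max\{y(\pi)-\tfrac12,0\}\,\mathbf1[c=c_x].$$

The second term vanishes on $V$. Under $\pi^\star$ it gives $c_x$ the winning score $2$.

(d) Use Lemma B.5 with $I=[m]$ and $D=m$, and multiply the readout by $2/R(1)$. □

**Dependence on the level.** Take $\pi^\star$ and $I$ as in (B.3), with $k=2r$. Replace $R$ by $\varphi(y)=\prod_{i=0}^r\tanh\big(\tfrac B2(y-i/k)\big)$, applied after one uniform head. This function is bounded by $1$ on $|\operatorname{Im}y|\le\pi/(2B)$, so it is $B$-regular. It vanishes on $G_r$, while $\varphi(1)\ge\tanh(B/4)^{r+1}\ge1-2(r+1)e^{-B/2}$. Any radius that guarantees a small error for the whole class is therefore at least exponential in $B$.

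### B.5 Exact Transfer

Call $A\subseteq\mathbb R^w$ a *frame* if it consists of $0$ and a basis of $\mathbb R^w$.

**Lemma B.6 (Sums of frames force interior).** *For every definable family of subsets of $\mathbb R^w$, $w\ge1$, there is an integer $b$ such that no member with empty interior contains a translate of a sum $A_1+\dots+A_b$ of frames.*

*Proof.* We prove the claim for members of dimension at most $q$, by induction on $q<w$ and for all families at once. The empty set has dimension $-1$, and that case is trivial.

Let $q\ge0$. Decompose the total space of the family into $C^1$ cells, with the parameters as initial coordinates. This splits each member $Z$ into boundedly many cells, definably in the parameter. For a linear functional $\ell$, call $y\in Z$ *critical* if $\ell$ vanishes on the tangent space at $y$ of the cell containing $y$.

Within each cell the critical points form a definable set, which is a finite union of connected $C^1$ manifolds. On each of these, $\ell$ has zero differential and so is constant. Hence $\ell$ has finitely many critical values on $Z$. These finite sets form a definable family in the parameter and $\ell$, so their sizes are bounded by some $N$.

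Suppose $\dim Z\le q$. Given frames $A_1,\dots,A_N$, put

$$\Sigma=A_1+\dots+A_N,\qquad Z'=\{y:y+\Sigma\subseteq Z\}\subseteq Z.$$

We claim that $\dim Z'<q$. Suppose not. Decompose $Z'$ compatibly with the finitely many sets $C-a$, where $C$ is a cell of $Z$ and $a\in\Sigma$. Choose a $q$-dimensional cell $\Gamma\subseteq Z'$ and a point $y\in\Gamma$.

Each translate $\Gamma+a$ lies in a single cell of $Z$. That cell has dimension exactly $q$, so its tangent space at $y+a$ is $T_y\Gamma$. Since $q<w$, some nonzero $\ell$ vanishes on $T_y\Gamma$. Every point of $y+\Sigma$ is then critical for $\ell$.

Each $\ell(A_i)$ has at least two elements, because $A_i$ is a frame. Adding such a set to a finite nonempty set of reals increases its size. Thus $|\ell(\Sigma)|\ge N+1$, contradicting the choice of $N$. This proves the claim.

The sets $Z'$ form a definable family, with the frame vectors as additional parameters. Let $b'$ be its bound for dimension $q-1$. If $Z$ contained a translate of $A_1+\dots+A_{N+b'}$, then $Z'$ would contain a translate of $A_{N+1}+\dots+A_{N+b'}$, which is impossible. So $b=N+b'$ works. □

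**Lemma B.7 (An analytic Alon–Füredi theorem).** *Let $\Psi$ be tame on an open convex set $\Omega\subseteq\mathbb R^w$. There is an integer $n_0$ with the following property. For any $\theta$ and any $y,a_1,\dots,a_n\in\mathbb R^w$, suppose that all the points $y_T=y+\sum_{i\in T}a_i$ lie in $\Omega$, and that*

$$\Psi(\theta,y)\ne0,\qquad\Psi(\theta,y_T)=0\quad\text{for every nonempty }T\subseteq[n].$$

*Then $n\le n_0$.*

*Proof.* For each $1\le w'\le w$, the sets

$$\{t\in\mathbb R^{w'}:\ y+Lt\in\Omega,\ \Psi(\theta,y+Lt)=0\}$$

form a definable family in $\theta$, $y$ and the matrix $L$. Let $b\ge1$ be a common bound from Lemma B.6 for these $w$ families. We show that $n_0=bw^2$ works.

Suppose $n>bw^2$. No $a_i$ is zero, since $\Psi(\theta,y+a_i)\ne\Psi(\theta,y)$. Repeatedly remove from the list a basis of the span of the remaining vectors. Each round removes at most $w$ vectors, so there are more than $bw$ rounds. The spans are nested and nonzero. Hence $b+1$ of the removed sets are bases of the same subspace $W$.

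Take a vector $a$ from one of these bases, and form frames $A_1,\dots,A_b$ of $W$ from the others. Every point of $y+a+A_1+\dots+A_b$ equals $y_T$ for some nonempty $T$, so it is a zero of $\Psi(\theta,\cdot)$. By Lemma B.6, this function vanishes on a nonempty relatively open subset of $(y+W)\cap\Omega$. That set is convex and the function is analytic, so it vanishes on all of it. In particular it vanishes at $y$, a contradiction. □

*Proof of Theorem 5.4.* Suppose $\Delta$ is not identically zero. Choose $\pi$ with $\Delta(\pi)>0$ and with $k=|\pi|$ as small as possible. It suffices to bound $k$ in terms of $\Phi$.

The vector $\delta(\pi)$ is nonzero and sums to zero. So $\delta_z(\pi)\ne\delta_{z'}(\pi)$ for some $z,z'$. Put $c=\pi(z)$, $c'=\pi(z')$ and $\kappa=s_z(\mathrm{id})-s_{z'}(\mathrm{id})$. Consider

$$F(\sigma)=s_c(\sigma)-s_{c'}(\sigma)-\kappa.$$

If $\sigma$ agrees with $\pi$ at $z$ and $z'$, then $F(\sigma)=\delta_z(\sigma)-\delta_{z'}(\sigma)$. By (7), $F(\sigma)=\Psi(\theta,Y(\sigma))$, where $Y(\sigma)\in\Omega\times\Omega$ is the pair of sums for $c$ and $c'$, and $\theta=(\theta_c,\theta_{c'},\kappa)$. The function $\Psi$ is tame and depends only on $\Phi$.

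Write $\pi=\alpha\beta$ as in Lemma B.1. Discard the at most two swaps of $\beta$ that touch $z$ or $z'$. Call the others $\tau_1,\dots,\tau_n$, so that $n\ge k/2-2$. Put $\pi^T=\pi\prod_{i\in T}\tau_i$.

Each $\pi^T$ agrees with $\pi$ at $z$ and $z'$, and $|\pi^T|\le k-|T|$. By minimality, $F(\pi^T)=0$ for every nonempty $T$, whereas $F(\pi)\ne0$. The swaps $\tau_i$ alter disjoint pairs of terms in the sums, so

$$Y(\pi^T)=Y(\pi)+\sum_{i\in T}\big(Y(\pi\tau_i)-Y(\pi)\big).$$

Lemma B.7 gives $n\le n_0$. Thus $k\le2n_0+4$, and we may take $r(\Phi)=2n_0+4$.

For $H$ heads with an affine readout, multiply $\Psi$ by its $2H$ positive denominators. The result is a polynomial of degree at most $2H$ in the indicator vector of $T$. It is nonzero at exactly one vertex of the $n$-cube, so its alternating sum over the vertices is nonzero. That sum vanishes for every polynomial of degree less than $n$. Hence $n\le2H$ and $k\le4H+4$.

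Finally, take $m>H$ and use (B.2) with $k=D=H$, and with $\pi^\star$ and $I$ as in (B.3). The quantities $y$ and $y+t_j$ are sums over rules. By Lemma B.5(ii), the scores $s_c=R(y)\mathbf1[c=1]$ are therefore affine readouts of $H$ heads. They have $\Delta=0$ on $G_{H-1}$ and $\Delta(\pi^\star)>0$. So the least valid radius is at least $H$. □
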